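# Learning to Offload with Infinitely Many Confidence Levels: Optimal Universal Regret Rates under I.I.D. Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hierarchical inference* (HI), a device either labels a sample itself or pays to offload it, and it sees the true label only when it offloads. For cost-sensitive binary classification with a monotone calibration function, $O(\log T)$ regret is known when the confidence score takes finitely many values. We determine how far this guarantee extends. We assume i.i.d. arrivals, a positive mean offloading cost, and a score set that is either a Borel subset of $[0,1]$ or a countable partially ordered set. We study *universal* rates, which hold on every instance with instance-dependent constants.

Logarithmic regret is achievable if and only if the score set is finite and the mean cost is at most an explicit critical value. Otherwise the optimal rate is $\omega(\log T)$, $o(\sqrt T)$, $T^{2/3}$ or $o(T)$. Which one applies depends only on the cost regime and on whether the scores contain a dense chain or an infinite antichain. In the earlier single-threshold model, with mean cost in $(0,1)$, logarithmic regret is achievable exactly on the well-quasi-ordered score sets. A second threshold therefore makes learning strictly harder.

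## 1. Introduction

A small on-device classifier is cheap but unreliable, and a remote server is reliable but costly to reach. An HI system chooses between them using the confidence score of the small model. It must learn what each score means from the samples that it pays to offload.

Chattopadhyay et al. (2025) obtained $O(\log T)$ regret when accuracy is monotone in the score and one threshold has to be learned. Anonymous (2026) extended this rate to asymmetric misclassification costs, where the optimal policy has two thresholds. Both bounds have instance-dependent constants, and both assume a finite score set $\Phi$. The second paper treats finiteness as harmless and attributes the logarithmic rate to monotonicity.

That view is plausible. Monotonicity leaves only two thresholds to locate, however many levels there are, and the constant in $O(\log T)$ may depend on the instance in any way. A minimax lower bound cannot refute it, because the hard instance in such a bound changes with the horizon. Can some policy keep the logarithmic rate on an infinite score set? *We show that none can, and we identify the best rate that remains.*

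### 1.1. Contributions

Under i.i.d. arrivals and a positive mean cost, we find the optimal universal rate for every Borel set of scalar scores and every countable partially ordered score set (Section 5; Theorem 5.1). Partial orders arise when a device combines several scores. One of the eight cases, finitely many levels with cheap offloading, was essentially known and is included for completeness.

On $[0,1]$, our polynomial lower bounds hold along infinitely many horizons for uniform scores and one smooth, almost perfectly calibrated instance, which depends on the policy (Theorem 5.2). The policy HI-CUT (Section 4) matches them. We also characterize logarithmic regret in the single-threshold model, which separates the two models (Theorem 5.3).

**Remark 1.1 (Technical Novelty).** Three steps go beyond universal rates for supervised learning. We obtain $o(\sqrt T)$ regret although discarding a threshold cuts off the feedback needed to recover it. We reduce countable orders without infinite antichains to threshold problems, even when their finite antichains are unbounded. Finally, we prove that expensive offloading admits no little-$o$ improvement. Supervised excess risk is $o(n^{-1/2})$ on each instance, which suggests regret $o(T^{2/3})$ for a suitable number $n$ of purchased labels, but no policy achieves this on all instances.

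### 1.2. Related Work

**Online learning for hierarchical inference.** Al-Atat et al. (2024) and Moothedath et al. (2026) give $O(T^{2/3})$ bounds that depend on the number of score levels. Chattopadhyay et al. (2025) prove an $\Omega(\log T)$ lower bound. Our logarithmic upper bound adapts their method of passing confidence bounds between levels.

**Universal rates.** The closest results are two classifications in other models. Kleinberg & Slivkins (2010) show that Lipschitz bandits on an infinite metric space never admit $O(\log T)$ regret. Every $\omega(\log T)$ rate is achievable if the completion is compact and countable, and no $o(\sqrt T)$ rate is achievable otherwise. Hanneke & Moran (2026), extending Bousquet et al. (2021), show that supervised agnostic learning has rate $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow. Our notions of optimality and our four types follow these works, neither of which covers offload-only feedback. Combining hard instances for many sample sizes into one goes back at least to Devroye (1982).

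**Partial monitoring and censored feedback.** Each boundary poses an apple tasting problem (Helmbold et al., 2000). The exponent $2/3$ is the familiar minimax price of buying labels (Cesa-Bianchi et al., 2006). HI-CUT borrows sampling in a disagreement region from active learning (Balcan et al., 2006). It borrows confidence levels that relax near the horizon from Audibert & Bubeck (2009).

## 2. System Model and Problem Formulation

We use the model of Anonymous (2026), without the finiteness assumption.

**Scores and calibration.** The nonempty score set $\Phi$ is a Borel subset of $[0,1]$ or a countable partially ordered set. An *instance* consists of a distribution $\mu$ on $\Phi$, a non-decreasing $f:\Phi\to[0,1]$, and a cost distribution on $[0,1]$ with mean $\gamma>0$. Rounds are i.i.d. In round $t$, the score is $\phi_t\sim\mu$, the label is $y_t\sim\mathrm{Bernoulli}(f(\phi_t))$, and the cost $\Gamma_t$ is drawn independently of both.

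**Decisions and feedback.** A policy, possibly randomized, knows $\Phi$ and the penalties $\delta_1,\delta_{-1}>0$. It sees $\phi_t$ and chooses $d_t\in\{0,1,\mathrm{off}\}$. These actions cost $\delta_{-1}y_t$, $\delta_1(1-y_t)$ and $\Gamma_t$, with conditional means
$$L(0,\phi)=\delta_{-1}f(\phi),\qquad L(1,\phi)=\delta_1(1-f(\phi)),\qquad L(\mathrm{off},\phi)=\gamma .$$
Only offloading reveals $(y_t,\Gamma_t)$.

**Regret and achievable rates.** The regret is
$$R_T=\sum_{t\le T}\mathbb E\Big[L(d_t,\phi_t)-\min_d L(d,\phi_t)\Big].$$
Given $\Phi$ and $\gamma$, a positive function $r$ is *achievable* if one policy has $R_T=O(r(T))$ on every instance with mean cost $\gamma$. The implied constant may depend on the instance.

**Types of score sets.** A *dense chain* is a subset order-isomorphic to $\mathbb Q$. An *antichain* is a set of pairwise incomparable points. Each $\Phi$ has exactly one of four types:

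- *Type I:* finite.
- *Type II:* infinite, with no dense chain and no infinite antichain.
- *Type III:* with a dense chain but no infinite antichain.
- *Type IV:* with an infinite antichain.

A *down-set* contains every point below any of its members, and an *up-set* is the complement of a down-set. The set $\Phi$ is *well-quasi-ordered* if it has no infinite antichain and no infinite strictly decreasing sequence.

**The single-threshold model.** In Chattopadhyay et al. (2025), $y_t$ indicates that the local prediction is correct. This is the model above with action $0$ removed and $\delta_1=1$.

## 3. Optimal Offline Policy

Define
$$\gamma_c=\frac{\delta_1\delta_{-1}}{\delta_1+\delta_{-1}},\qquad \theta=\frac{\min\{\gamma,\gamma_c\}}{\delta_{-1}},\qquad \theta'=1-\frac{\min\{\gamma,\gamma_c\}}{\delta_1},$$
so that $0<\theta\le\theta'<1$. We first record the known oracle (Moothedath et al., 2026; Anonymous, 2026) and its gaps.

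**Lemma 3.1 (Thresholds and Gaps).**

(a) *It is optimal to choose $0$ where $f\le\theta$, to choose $1$ where $f>\theta'$, and to offload elsewhere.*

(b) *Where $f<\theta$, each action other than $0$ has regret at least $\delta_{-1}(\theta-f)$. Where $f>\theta$, action $0$ has regret at least $\delta_{-1}(f-\theta)$.*

(c) *Every offload has regret at least $\gamma-\gamma_c$.*

An offload reveals
$$Z^0_t=\delta_{-1}y_t-\Gamma_t,\qquad Z^1_t=\delta_1(1-y_t)-\Gamma_t,\qquad Z^2_t=Z^0_t-Z^1_t .$$
These lie in $[-b,b]$, where $b=1+\delta_1+\delta_{-1}$. Put $g_c(\phi)=\mathbb E[Z^c_t\mid\phi_t=\phi]$.

Suppose that for each class $c\in\{0,1\}$ we have a *verdict* $-$, $+$ or $?$ on the sign of $g_c(\phi_t)$. A verdict is *bad* if it is $?$ or has the opposite sign to $g_c(\phi_t)$. The *combination rule* offloads if either verdict is $?$ or both are $+$. Otherwise it chooses a class with verdict $-$.

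**Lemma 3.2 (Decoupling).** *Let $\gamma\le\gamma_c$ and $\rho=\max\{\delta_1/\delta_{-1},\delta_{-1}/\delta_1\}$. Then $g_0$ and $g_1$ are never both negative, and the combination rule has regret at most*
$$(1+\rho)\sum_{c\in\{0,1\}}|g_c(\phi_t)|\,\mathbf 1\{\text{verdict } c \text{ is bad}\}.$$

We next describe the possible decision regions. A *cut* is an interval $[0,u)$ or $[0,u]$ with $u\in[0,1]$. A *chart* is a finite partition $\Phi=X_1\cup\dots\cup X_m$ together with a map $s:\Phi\to[0,1]$. It *represents* the sets $\bigcup_l\{x\in X_l:s(x)\in I_l\}$, where $I_1,\dots,I_m$ are cuts.

**Lemma 3.3 (Structure of Decision Regions).**

(a) *A set of Type I or II is countable and has countably many down-sets.*

(b) *If $\Phi$ has no infinite antichain, there is a sequence of charts such that every down-set and every up-set is represented by one of them.*

In Type II, then, the oracle belongs to a countable list. In Type III, it is described by a choice from a countable list followed by finitely many real thresholds.

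## 4. Our Algorithm: HI-CUT

HI-CUT handles Type III. The simpler policies for the other types appear in Appendix B. We describe one block of $T$ rounds. The full policy restarts on blocks of lengths $1,2,4,\dots$.

**Windows.** Fix a piece $X$ of a chart and a variable $Z\in\{Z^0,Z^1\}$. Identify an interval $J\subseteq[0,1]$ with $\{x\in X:s(x)\in J\}$. The *window procedure* maintains cuts $A\subseteq B$, initially $\emptyset$ and $[0,1]$. Its verdict is $-$ on $A$, $?$ on the *window* $B\setminus A$, and $+$ on the rest of $X$.

**Elimination.** The procedure runs in epochs of lengths $1,2,4,\dots$. For an interval $J$, let $k(J)$ count the samples of the current epoch that fall in $J$, and let $S(J)$ be the sum of their $Z$-values. At the end of the epoch, a cut $I$ between $A$ and $B$ *survives* if every cut $I'$ between $A$ and $B$ satisfies
$$S(I'\setminus I)\ge-\big(Tk(I'\setminus I)\big)^{1/4}\quad\text{and}\quad S(I\setminus I')\le\big(Tk(I\setminus I')\big)^{1/4}. \tag{1}$$
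The new $A$ and $B$ are the intersection and the union of the survivors.

A minimizer of $S(I\setminus A)$ always survives. Survival depends only on which of the finitely many samples a cut contains, so the new $A$ and $B$ are themselves survivors.

**Design principle.** A radius of order $\sqrt{k\log T}$ would put a logarithm into our bound. The radius in (1) permits a wrong elimination with probability $O(n/T)$ in an epoch of length $n$. The damage lasts at most $T$ rounds and is confined to the current window. Its expected cost is therefore comparable to that of the epoch itself.

**Chart selection.** Let chart $j$ of Lemma 3.3 have $m_j$ pieces. Consider the charts with $j,m_j\le\log T$, or chart 1 if there are none. Given $n$ offloaded samples, let $\hat v_j$ be the minimum of $\frac1n\sum_tZ^c_t\mathbf 1\{\phi_t\in D\}$ over the sets $D$ represented by chart $j$. The chart *selected for $c$* is the first with $\hat v_j\le\min_i\hat v_i+2T^{-1/10}$.

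**Algorithm 1: HI-CUT** (one block, stopped after $T$ rounds)

1. Offload $\lceil T^{1/4}\rceil$ samples. Compute their mean cost $\hat\gamma$ and select a chart for each $c\in\{0,1,2\}$.
2. If $\hat\gamma\le\gamma_c+T^{-1/10}$, run the window procedure for $Z^c$ on every piece of the chart selected for $c$, for $c=0,1$. Act by the combination rule.
3. Otherwise offload $\lceil T^{2/3}\rceil$ fresh samples. Among the sets represented by the chart selected for $2$, find $\hat D$ minimizing $\sum_tZ^2_t\mathbf 1\{\phi_t\in D\}$ on these samples. From then on, choose $0$ on $\hat D$ and $1$ elsewhere.

## 5. Regret Analysis

**Theorem 5.1.** *In the three-action model of Section 2, the optimal universal regret is as follows.*

| Score set | $0<\gamma\le\gamma_c$ | $\gamma>\gamma_c$ |
|---|---|---|
| Type I | $\log T$ | $\omega(\log T)$ |
| Type II | $\omega(\log T)$ | $\omega(\log T)$ |
| Type III | $o(\sqrt T)$ | $T^{2/3}$ |
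| Type IV | $o(T)$ | $o(T)$ |

*The entries have these meanings.*

- *An entry $q\in\{\log T,T^{2/3}\}$: some policy has regret $O(q)$ on every instance, and none has regret $o(q)$ on every instance.*
- *The entry $\omega(\log T)$: every $r$ with $r(T)/\log T\to\infty$ is achievable, and $\log T$ is not.*
- *An entry $o(q)$: some policy has regret $o(q)$ on every instance, but no fixed function $r=o(q)$ is achievable.*

*The policies need no knowledge of $\mu$, $f$, the cost distribution or the horizon. The lower bounds hold even if $\mu$ is known and $\Gamma_t\equiv\gamma$ is known. For countable $\Phi$ of Types I–III, they hold for every $\mu$ that gives each point positive mass.*

Neither irregularity nor severe miscalibration is needed for the polynomial rates.

**Theorem 5.2.** *Let the scores be uniform on $[0,1]$ and let $\Gamma_t\equiv\gamma>0$. Fix a policy and $\varepsilon_0>0$. Call $f$ regular if it is $C^\infty$, non-decreasing and satisfies $\max_\phi|f(\phi)-\phi|\le\varepsilon_0$.*

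(a) *Suppose that $r=o(\sqrt T)$, or that $\gamma>\gamma_c$ and $r=o(T^{2/3})$. Then $\limsup_T R_T/r(T)=\infty$ for some strictly increasing regular $f$.*

(b) *If $\gamma>\gamma_c$, then $\limsup_TR_T/T^{2/3}>0$ for some regular $f$.*

**Theorem 5.3.** *In the single-threshold model of Section 2 with $0<\gamma<1$, the rate $\log T$ is achievable if and only if $\Phi$ is well-quasi-ordered.*

*Proof sketch.* Regret at a fixed horizon is continuous in $f$. By Baire's theorem, it suffices to find a family in which every instance has arbitrarily small perturbations that are hard at some late horizon. On an infinite set, we move a tail of scores closer to $\theta$. On a dense chain, we raise or lower part of a plateau at $\theta$ and keep a smaller plateau for later use. On an antichain, we relabel rare scores. The upper bounds use Lemmas 3.2 and 3.3. Complete proofs are in Appendices A and B. □

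**Remark 5.4.** The scores accepted as class 1 can always be certified from finitely many levels when $\Phi$ is well-quasi-ordered. Class 0 needs the same property for the reversed order, and only finite sets have both. The separation thus comes from having two acceptance regions, and it persists when $\delta_1=\delta_{-1}$.

**Remark 5.5.** Instances may have ties between actions. Our proofs use ties for Type I with $\gamma>\gamma_c$ and for Theorem 5.2(b). They are not needed to exclude $\log T$ on infinite sets, or for Theorem 5.2(a).

## 6. Examples

**Scores accumulating at certainty.** On $\Phi=\{1-2^{-k}:k\ge1\}$, logarithmic regret is achievable with one threshold and impossible with two.

**Unbounded precision.** The dyadic rationals in $[0,1]$ have Type III. Each score has finitely many bits, yet the rates equal those of the whole interval.

**Several scores.** Under the coordinatewise order, $\mathbb N^d$ is well-quasi-ordered by Dickson's lemma and has Type II. The set $\mathbb Z^2$ has Type IV, so no fixed sublinear rate is achievable on it.

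## 7. Conclusions

For i.i.d. arrivals and the score sets considered here, the logarithmic guarantee for two-threshold HI holds on all instances exactly when $\Phi$ is finite and $\gamma\le\gamma_c$. In every other case, the order of the scores and the cost regime determine the optimal universal rate. Our bounds are asymptotic, and we make no claim of computational efficiency for general partial orders.

## A. Detailed Proofs for Regret Analysis

The first two lemmas serve the lower bounds, and the third analyzes the window procedure. In the first two, fix a policy, a distribution $\mu$ and $\Gamma_t\equiv\gamma$. Write $R_T(f)$ for the regret and $O_T(f)$ for the expected number of offloads.

**Lemma A.1 (One Instance for Many Horizons).** *Let $\mathcal X$ be a complete metric space, and let $x\mapsto f_x$ be a continuous map into $L^1(\mu)$ whose values are calibration functions. Let $\mathcal P\subseteq\mathcal X$ be nonempty. Suppose that for every $k$, each neighborhood of each point of $\mathcal P$ contains some $x\in\mathcal P$ with $R_T(f_x)>k\,r(T)$ for some $T\ge k$. Then $\limsup_TR_T(f_x)/r(T)=\infty$ on a dense $G_\delta$ subset of $\overline{\mathcal P}$.*

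*Proof.* Couple the runs under $f$ and $f'$ so that some label differs with probability at most $T\|f-f'\|_1$. Total costs lie in $[0,bT]$, and the oracles' expected costs differ by at most $bT\|f-f'\|_1$. Hence $|R_T(f)-R_T(f')|\le2bT^2\|f-f'\|_1$.

The sets $\{x\in\overline{\mathcal P}:R_T(f_x)>k\,r(T)\text{ for some }T\ge k\}$ are therefore open in $\overline{\mathcal P}$. They are dense by hypothesis. Apply Baire's theorem. □

For a set $M$ with $\mu(M)>0$, define
$$p_f=\frac1T\sum_{t\le T}\mathbb P_f(d_t=0\mid\phi_t\in M).$$
Lemma 3.1(b) gives
$$R_T(f)\ge\delta_{-1}\varepsilon\mu(M)T\cdot\begin{cases}1-p_f&\text{if }f=\theta-\varepsilon\text{ on }M,\\ p_f&\text{if }f=\theta+\varepsilon\text{ on }M.\end{cases}\tag{2}$$
The next lemma is the change of measure of Lai & Robbins (1985), in the form used by Garivier et al. (2019). Here $\mathrm{kl}$ denotes Bernoulli relative entropy.

**Lemma A.2 (Change of Measure).** *Suppose that $|f-f'|\le\varepsilon$ and $0<a\le f'\le1-a$. Let $O$ be the expected number of offloads, under $f$, at scores where $f\ne f'$. Then $\mathrm{kl}(p_f,p_{f'})\le2\varepsilon^2O/a$.*

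*Proof.* We have $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. By the chain rule, the relative entropy between the two laws of the observed history is at most $2\varepsilon^2O/a$.

For each $t$, consider the probability that the policy, given its past, would choose $0$ on a fresh score from $\mu(\cdot\mid M)$. The average over $t$ is a $[0,1]$-valued function of the history that does not depend on $f$. Its expectation under $f$ is $p_f$. The data-processing inequality completes the proof. □

We also use $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, and the same inequality for $1-p$ and $1-q$.

**Lemma A.3 (Window Cost).** *Fix an instance, a piece $X$, a map $s$, and $Z\in\{Z^0,Z^1\}$ with conditional mean $g$. Call a cut $I$ correct if, almost everywhere, $g\le0$ on $I$ and $g\ge0$ on $X\setminus I$. Suppose that a correct cut exists and that every sample in the window is offloaded. Then the window procedure with parameter $T$ satisfies*
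$$\mathbb E\sum_{t\le T}|g(\phi_t)|\,\mathbf 1\{\phi_t\in X\text{ and the verdict is bad}\}=o(\sqrt T).$$

*Proof.* Put $e(J)=\int_J|g|\,d\mu$. The union or intersection of a nested family of intervals equals that of a countable subfamily. Hence the intersection $I_-$ and the union $I_+$ of all correct cuts are correct, and $e(I_+\setminus I_-)=0$.

**Small cost implies small mass.** Let $\mathcal J$ consist of the two nested families $\{I_-\setminus I\}$ and $\{I\setminus I_+\}$, where $I$ ranges over cuts. Define
$$\chi(u)=\sup\{\mu(J):J\in\mathcal J,\ e(J)\le u\}.$$
We claim that $\chi(u)\to0$ as $u\downarrow0$. Otherwise one family contains intervals $J_i$ with $e(J_i)\to0$ and $\inf_i\mu(J_i)>0$. Their intersection $J$ has $\mu(J)>0$ and $e(J)=0$. Then $I_-\setminus J$, or $I_+\cup J$ for the second family, is a correct cut. This contradicts the definition of $I_\pm$.

**Quiet epochs.** In an epoch of length $n\le T$, let $\xi(J)$ be the sum of $Z_t-g(\phi_t)$ over its samples in $J$, whether observed or not. Call the epoch *quiet* if $|\xi(J)|\le(Tk(J))^{1/4}$ whenever $J$ is the symmetric difference of a cut with $I_-$ or $I_+$. Quietness is independent of earlier epochs.

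These intervals form four nested families. Given the scores, the values of $\xi$ along one family are partial sums $\xi_k$ of independent centered variables bounded by $2b$. Thus $\mathbb E\xi_k^4\le3(2b)^4k^2$. Doob's maximal inequality on each range $2^j\le k<2^{j+1}$ gives
$$\mathbb P(\text{not quiet})\le4\sum_{j\ge0:\,2^j\le n}\frac{3(2b)^4\,4^{j+1}}{T\,2^j}\le\frac{Kn}{T},$$
where $K$ depends only on $b$.

Let $W_n$ be the window during the epoch of length $n$, and let $G_n$ be the event that all earlier epochs were quiet. Put $V_n=\mathbb E[e(W_n)\mathbf 1_{G_n}]$. Almost surely, $I_-$ and $I_+$ satisfy (1) in every quiet epoch. On $G_n$ we therefore have $A\subseteq I_-\subseteq I_+\subseteq B$. Windows only shrink, so bad verdicts in this and all later epochs occur only in $W_n$.

On $G_n$, the epoch of length $n$ contributes at most $nV_n$ in expectation. The later epochs, on the event that this is the first epoch that is not quiet, contribute at most $T(Kn/T)V_n$. The quantity in the lemma is thus at most
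$$(1+K)\sum_{n\le T}nV_n,\tag{3}$$
where $n$ runs over powers of two.

**Shrinking the window.** Fix an epoch with $T^{2/5}\le n\le T$. Let $\hat e(J)=\frac1n\sum_t|g(\phi_t)|\mathbf 1\{\phi_t\in J\}$, summed over that epoch, and put $\sigma=T^{1/4}n^{-3/4}\le T^{-1/20}$.

Work on $G_{2n}$, and let $A',B'$ be the new cuts. Then $e(W_{2n})=e(I_-\setminus A')+e(B'\setminus I_+)$. Let $J$ be either of these two intervals. Almost surely, $S(J)=\xi(J)-n\hat e(J)$ for the first and $S(J)=\xi(J)+n\hat e(J)$ for the second. Since $A'$ and $B'$ survived a quiet epoch, (1) yields
$$\hat e(J)\le2\sigma\,(k(J)/n)^{1/4}.\tag{4}$$

We use two concentration facts.

(i) For fixed $u>0$, with probability at least $1-2e^{-nu/(8b)}$, every $J\in\mathcal J$ with $\hat e(J)<u/2$ has $e(J)\le u$. To see this, intersect the members of one family that have $e>u$, if there are any. The intersection has $e\ge u$. By the multiplicative Chernoff bound, it has $\hat e\ge u/2$ except with probability $e^{-nu/(8b)}$.

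(ii) By the Dvoretzky–Kiefer–Wolfowitz inequality, $k(J)/n\le\mu(J)+T^{-1/10}$ for all intervals $J$, except with probability $2\exp(-T^{1/5}/2)$.

Set
$$\eta_T=5\big(\chi(5T^{-1/20})+T^{-1/10}\big)^{1/4},$$
which tends to $0$. Apply (i) with $u=5\sigma$ and with $u=\eta_T\sigma$. Since $n\sigma\ge T^{1/4}$ and $\eta_T\ge T^{-1/40}$, all exceptional events together have probability $O(T^{-2})$.

Outside these events, (4) first gives $\hat e(J)\le2\sigma$. Hence $e(J)\le5\sigma$, and so $\mu(J)\le\chi(5T^{-1/20})$. Now (ii) and (4) give $\hat e(J)\le\frac25\eta_T\sigma$, whence $e(J)\le\eta_T\sigma$. Therefore $V_{2n}\le2\eta_T\sigma+O(T^{-2})$.

For the shorter epochs we use $V_n\le b$. Then (3) is at most
$$O(T^{2/5})+O(\eta_T)\sum_{n\le T}(Tn)^{1/4}=O\big(T^{2/5}+\eta_T\sqrt T\big)=o(\sqrt T).\qquad\square$$

## B. Proofs

### B.1. Proof of Lemma 3.1 (Thresholds and Gaps)

The function $u\mapsto\min\{\gamma,\delta_1(1-u)\}$ is non-increasing and equals $\delta_{-1}\theta$ at $u=\theta$. Comparing it with $\delta_{-1}u$ proves (b) and identifies where $0$ is optimal. The same comparison for class 1 completes (a). Part (c) follows from $\min\{\delta_{-1}u,\delta_1(1-u)\}\le\gamma_c$. □

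### B.2. Proof of Lemma 3.2 (Decoupling)

Write $g^+$ and $g^-$ for the positive and negative parts of $g$. The identity
$$\delta_1g_0+\delta_{-1}g_1=(\delta_1+\delta_{-1})(\gamma_c-\gamma)\ge0$$
gives $g_{1-c}^-\le\rho g_c^+$. In particular, at most one of $g_0,g_1$ is negative.

Offloading has regret $g_0^-+g_1^-$. This is at most $\rho|g_c|$ for either $c$, which covers a verdict $?$. If both verdicts are $+$, a nonzero term $g_c^-$ belongs to a bad verdict. Choosing class $c$ has regret $g_c^++g_{1-c}^-\le(1+\rho)g_c^+$, which is nonzero only if its verdict $-$ is bad. □

### B.3. Proof of Lemma 3.3 (Structure of Decision Regions)

**Part (a).** In an uncountable subset of $[0,1]$, all but countably many points are condensation points from both sides. These points are densely ordered, so the subset contains a dense chain. Types I and II are therefore countable. The rest is a theorem of Bonnet (1975; see also Frittaion & Marcone, 2014): *a countable partial order with no dense chain and no infinite antichain has countably many down-sets.*

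**Part (b).** For $\Phi\subseteq[0,1]$, the one-piece charts $s(x)=x$ and $s(x)=1-x$ suffice. Now let $\Phi=\{x_1,x_2,\dots\}$ be countable.

For a family $\mathcal K$ of down-sets, write $x\preceq_{\mathcal K}y$ if every member containing $y$ contains $x$. This preorder extends $\le$. Let $\mathrm{wd}(\mathcal K,X)$ be the supremum of the sizes of sets of pairwise $\preceq_{\mathcal K}$-incomparable points of $X$. It cannot increase when $\mathcal K$ shrinks.

A *portion* of $\mathcal K$ is a nonempty subfamily obtained by prescribing the membership of finitely many points. Call $(\mathcal K,X)$ *wide* if $\mathcal K\neq\emptyset$ and $\mathrm{wd}(\mathcal K',X)=\infty$ for every portion $\mathcal K'$.

*No pair is wide.* Suppose that $(\mathcal K,X)$ is wide. Choose $\preceq_{\mathcal K}$-incomparable $x,y\in X$, and form the portion $\mathcal K'=\{D\in\mathcal K:x\in D,\ y\notin D\}$. Points $z\le x$ lie in all its members, and points $z\ge y$ lie in none. Such points are $\preceq_{\mathcal K'}$-comparable with every point. Any other $z$ is $\le$-incomparable with $x$ or with $y$, since otherwise $x<z<y$.

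Let $X_x$ and $X_y$ be the sets of points of $X$ that are $\le$-incomparable with $x$ and with $y$, respectively. Every portion $\mathcal K''$ of $\mathcal K'$ then satisfies
$$\mathrm{wd}(\mathcal K'',X_x)+\mathrm{wd}(\mathcal K'',X_y)=\infty .$$
Either $(\mathcal K',X_x)$ is wide, or the first term is finite for some $\mathcal K''$. In the latter case it is finite for all portions of $\mathcal K''$, so $(\mathcal K'',X_y)$ is wide. In both cases we obtain a point $v\in X$ and a wide pair whose set consists of points of $X$ incomparable with $v$. Repeating this step yields an infinite antichain, a contradiction.

*A countable cover.* Call a family *tame* if it is covered by countably many families $\mathcal K$ with $\mathrm{wd}(\mathcal K,\Phi)<\infty$. From the family $\mathcal D$ of all down-sets, delete every tame portion. There are countably many portions, so the deleted part is tame.

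Suppose the remainder is nonempty. Since no pair is wide, it has a portion $\mathcal K'$ with $\mathrm{wd}(\mathcal K',\Phi)<\infty$. The portion of $\mathcal D$ given by the same prescriptions is covered by $\mathcal K'$ and the deleted part. It is therefore tame and was deleted, contradicting $\mathcal K'\ne\emptyset$. Hence $\mathcal D$ is tame.

*Charts.* Let $\mathrm{wd}(\mathcal K,\Phi)=m<\infty$. Dilworth (1950) proved that *a partial order, finite or infinite, whose antichains have at most $m$ elements is a union of $m$ chains.* Applying this to the quotient of $\preceq_{\mathcal K}$ partitions $\Phi$ into totally preordered pieces $X_1,\dots,X_m$.

Put $s(x)=\sum_{i:\,x_i\preceq_{\mathcal K}x}2^{-i}$. Within a piece, $x\preceq_{\mathcal K}y$ if and only if $s(x)\le s(y)$. Each $D\in\mathcal K$ is thus represented by the cuts $I_l=\bigcup_{x\in D\cap X_l}[0,s(x)]$. Replacing $s$ by $1-s$ gives a chart that represents the complements. □

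### B.4. Proof of Theorem 5.1 (Upper Bounds)

**Type I, $\gamma\le\gamma_c$.** Enumerate the scores as $x_1,x_2,\dots$. In round $t$, call $x_i$ *certified for class $c$* if it has been offloaded $n\ge1$ times and its empirical mean of $Z^c$ is below $-b\sqrt{8\log(2it)/n}$. Choose $1$ if some $x\le\phi_t$ is certified for 1. Failing that, choose $0$ if some $x\ge\phi_t$ is certified for 0. Otherwise offload.

Call a round *clean* if all these empirical means are within $b\sqrt{8\log(2it)/n}$ of $g_c(x_i)$. By Hoeffding's inequality and a union bound over $c$, $i$ and $n\le t$, round $t$ is clean with probability $1-O(t^{-3})$. The other rounds thus cost $O(1)$ in total. In a clean round, choosing $c$ implies $g_c(\phi_t)<0$, so the choice is optimal by Lemma 3.2.

Let $E_1$ be the set of minimal elements of $\{x:\mu(x)>0,\ g_1(x)<0\}$. Let $E_0$ be the set of maximal elements of $\{x:\mu(x)>0,\ g_0(x)<0\}$. A clean round has positive regret only if some $x=x_i\in E_c$ is not certified for $c$.

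In any clean round in which this $x$ is not certified, it has been offloaded at most $n_x=32b^2\log(2iT)/g_c(x)^2$ times. If $\phi_t=x$, it is offloaded again. Indeed, by extremality no other score can cause class $c$ to be chosen, and $g_{1-c}(x)\ge0$ rules out the other class. Since $\phi_t$ is independent of the past, the expected number of such rounds is at most $(n_x+1)/\mu(x)$. Summing over the finite sets $E_0$ and $E_1$ gives $O(\log T)$.

**Types I and II, any $\gamma$.** We use the standard device of selecting the first nearly best rule in a list. By Lemmas 3.1(a) and 3.3(a), some list $h_1,h_2,\dots$ contains an optimal decision rule for every instance.

Given $r$ with $r(T)/\log T\to\infty$, put $\bar r(t)=\inf_{u\ge t}r(u)$. This function is positive and non-decreasing, and $\bar r(t)/\log t\to\infty$. In round $t$, let $n_t$ count the earlier exploration rounds. If $n_t<\bar r(t)$, explore by offloading. This schedule is deterministic and uses at most $r(T)+1$ rounds.

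Otherwise let $\hat L_j$ be the mean cost of $h_j$ on the exploration samples, and put $\varepsilon_t=b\sqrt{2\log t/n_t}$. Play the first $h_j$, $j\le t$, with $\hat L_j\le\min_{i\le t}\hat L_i+2\varepsilon_t$. With probability at least $1-2t^{-3}$, all $t$ estimates are $\varepsilon_t$-accurate. Since $\varepsilon_t\to0$ along these rounds, for large $t$ the first optimal rule then qualifies and none of its finitely many predecessors does. Hence $R_T\le b\,r(T)+O(1)$.

**Type III.** Consider a block of HI-CUT and fix $c$. Let $v_j$ be the infimum of $\int_Dg_c\,d\mu$ over the sets represented by chart $j$. It is attained, because on each piece a minimizing sequence of cuts has a monotone subsequence, whose limit is a cut.

Say that chart $j$ *fits* if $v_j=-\int g_c^-\,d\mu$, which is the least possible value. Every piece of a fitting chart has a correct cut. Some chart fits, since $\{g_c<0\}$ is a down-set or an up-set.

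For $n$ offloaded samples, let
$$\Xi_j=\sup_D\Big|\frac1n\sum_tZ_t^c\mathbf 1\{\phi_t\in D\}-\int_Dg_c\,d\mu\Big|,$$
where $D$ ranges over the sets represented by chart $j$. Symmetrize, sort each piece by $s$, and apply Doob's $L^2$ inequality. This gives $\mathbb E\Xi_j\le4bm_j/\sqrt n$. The bounded differences inequality gives $\mathbb P(\Xi_j>\mathbb E\Xi_j+u)\le e^{-nu^2/(2b^2)}$.

In Step 1, with probability $1-O(1/T)$, we therefore have $|\hat\gamma-\gamma|\le T^{-1/10}$ and $\Xi_j\le T^{-1/10}$ for all charts considered. For large $T$, the policy then selects the first fitting chart for each $c$, and it enters Step 2 exactly when $\gamma\le\gamma_c$. Step 1 and the exceptional event cost $O(T^{1/4})$. Later samples are independent of these choices.

If $\gamma\le\gamma_c$, the combination rule offloads every sample that falls in a window. Lemmas 3.2 and A.3, applied to finitely many pieces, give regret $o(\sqrt T)$.

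If $\gamma>\gamma_c$, each round after the additional offloads has expected regret
$$\mathbb E\int_{\hat D}g_2\,d\mu+\int g_2^-\,d\mu\le2\,\mathbb E\Xi_j=O(T^{-1/3}),$$
where now $n=\lceil T^{2/3}\rceil$. The block costs $O(T^{2/3})$.

Per-round regrets are nonnegative, so summing over blocks of doubling length preserves both rates.

**Type IV.** Here $\Phi$ is countable. Offload when $t$ is a perfect square. Otherwise choose the action with the least empirical cost at the current score, breaking ties arbitrarily. At every score of positive mass, the estimates converge almost surely. By dominated convergence, the expected regret in the non-square rounds tends to zero. Hence $R_T=o(T)$. □

### B.5. Proof of Theorem 5.1 (Lower Bounds) and Theorem 5.2

Throughout, $\Gamma_t\equiv\gamma$. In the first three steps, put $a=\frac12\min\{\theta,1-\theta\}$, and suppose that the policy has $R_T(f)=O(\log T)$ for every $f$.

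**A logarithmic cost.** Let $0<\varepsilon\le a$. Suppose that calibration functions $f,f'$ with values in $[a,1-a]$ agree outside a set $M$ of positive mass. Suppose that they equal $\theta-\varepsilon$ and $\theta+\varepsilon$, respectively, on $M$.

By (2), $p_f\to1$ and $p_{f'}=O(\log T/T)$. By Lemma A.2, the expected number of offloads in $M$ under $f$ is at least $(1-o(1))\,a\log T/(8\varepsilon^2)$. Each has regret at least $\delta_{-1}\varepsilon$, so
$$\liminf_T\frac{R_T(f)}{\log T}\ge\frac{a\delta_{-1}}{8\varepsilon}.\tag{5}$$
Taking $M=\Phi$ shows that no policy has regret $o(\log T)$ on every instance.

**Expensive offloading.** Let $\gamma>\gamma_c$. Take $M=\Phi$, $f\equiv\theta$ and $f^\pm\equiv\theta\pm\varepsilon$. By (2), both $p_{f^+}$ and $1-p_{f^-}$ are $O(\log T/T)$. Apply Lemma A.2 with $f'=f^+$ if $p_f\ge\frac12$, and with $f'=f^-$ otherwise. This gives
$$2\varepsilon^2O_T(f)/a\ge\big(\tfrac12-o(1)\big)\log T .$$
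Since $\varepsilon$ can be arbitrarily small, $O_T(f)/\log T\to\infty$. By Lemma 3.1(c), this contradicts $R_T(f)=O(\log T)$.

**Infinite score sets.** By Ramsey's theorem, $\Phi$ contains a sequence $x_1,x_2,\dots$ that is strictly increasing, strictly decreasing, or an antichain. Reversing the order and exchanging the classes and their penalties reduces the decreasing case to the increasing one.

Let $D_i$ be the down-set generated by $x_1,\dots,x_i$, with $D_0=\emptyset$. Then $x_i\in D_i\setminus D_{i-1}$. Let $\mu$ give positive mass to every $x_i$.

Let $\mathcal X$ be the compact metrizable space of non-increasing sequences $(\varepsilon_i)$ in $[0,a]$, with the product topology. To such a sequence assign the function equal to $\theta-\varepsilon_i$ on $D_i\setminus D_{i-1}$ and to $\theta+a$ outside $\bigcup_iD_i$. This function is non-decreasing, and the assignment is continuous into $L^1(\mu)$. Let $\mathcal P$ consist of the positive, eventually constant sequences.

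Take a member of $\mathcal P$ and replace all entries after index $j$ by a sufficiently small $\varepsilon>0$. The result lies in $\mathcal P$, and it is arbitrarily close to the original when $j$ is large. Its function equals $\theta-\varepsilon$ on $M=(\bigcup_iD_i)\setminus D_j$, and raising this value to $\theta+\varepsilon$ preserves monotonicity. So (5) applies, with a right-hand side as large as we wish.

Lemma A.1 now yields $f$ with $\limsup_TR_T(f)/\log T=\infty$, a contradiction. The positive sequences also form a dense $G_\delta$ subset of $\overline{\mathcal P}$, so we may take every $\varepsilon_i>0$. If $\mu$ is carried by the points $x_i$, this instance almost surely has no ties.

**Dense chains.** From here on, the policy is arbitrary. Let $(c_q)_{q\in\mathbb Q\cap(0,1)}$ be a dense chain, listed in increasing order of $q$, and let $\mu$ give each $c_q$ positive mass. Put $\psi(x)=\sup\{q:c_q\le x\}$, with $\sup\emptyset=0$. For Theorem 5.2, instead let $\psi$ be the identity and $\mu$ uniform. In both cases $\psi$ is non-decreasing, and $\psi(\phi_t)$ falls in every nondegenerate subinterval of $[0,1]$ with positive probability.

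Let $\mathcal X$ be the set of non-decreasing $C^\infty$ maps $F:[0,1]\to[0,1]$. Give it the usual complete metric for uniform convergence of all derivatives, and identify $F$ with the calibration function $F\circ\psi$. Fix $\varepsilon_0>0$. Let $\mathcal P$ consist of the maps that take values in $(0,1)$, satisfy $\max_u|F(u)-u|<\varepsilon_0$, and equal $\theta$ on a nondegenerate interval. This set is nonempty.

Fix $F\in\mathcal P$. Choose $a>0$ with $2a\le F\le1-2a$, and choose $u_0<\dots<u_5$ with $F=\theta$ on $[u_0,u_5]$. Take smooth non-decreasing functions $H^\pm$ such that

- $H^+=0$ on $[0,u_1]$ and $H^+=1$ on $[u_2,1]$;
- $H^-=-1$ on $[0,u_3]$ and $H^-=0$ on $[u_4,1]$.

Define
$$N_T=\max\{O_T(F),\sqrt T\},\qquad\varepsilon_T=\sqrt{\frac a{16N_T}},\qquad F_T^\pm=F+\varepsilon_TH^\pm .$$
The perturbations keep the plateaus $[u_0,u_1]$ and $[u_4,u_5]$, respectively. They converge to $F$ and belong to $\mathcal P$ for large $T$. On $M=\psi^{-1}([u_2,u_3])$ they equal $\theta\pm\varepsilon_T$.

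For large $T$, Lemma A.2 gives $\mathrm{kl}(p_F,p_{F_T^\pm})\le\frac18$. Pinsker's inequality then gives $|p_F-p_{F_T^\pm}|\le\frac14$, so $p_{F_T^+}+1-p_{F_T^-}\ge\frac12$. By (2),
$$\max_\pm R_T(F_T^\pm)\ge\frac{\delta_{-1}\mu(M)\sqrt a}{16}\cdot\frac T{\sqrt{N_T}}.\tag{6}$$

*Fixed rates.* Since $N_T\le T$, (6) verifies the hypothesis of Lemma A.1 for every $r=o(\sqrt T)$.

Now let $\gamma>\gamma_c$. If $N_T\le T^{2/3}$, the right-hand side of (6) is at least a constant times $T^{2/3}$. Otherwise $R_T(F)\ge(\gamma-\gamma_c)T^{2/3}$ by Lemma 3.1(c). The hypothesis therefore holds for every $r=o(T^{2/3})$.

*Strict monotonicity.* For rationals $u<v$ in $[0,1]$, the condition $F(u)<F(v)$ is open. It is also dense in $\overline{\mathcal P}$. Indeed, given a member of $\mathcal P$, choose a short subinterval of $(u,v)$ that leaves a nondegenerate part of the plateau on one side. Add a small smooth upward step across that subinterval, normalized to vanish on that side.

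Intersecting these countably many open dense sets with the set from Lemma A.1 gives a strictly increasing hard $F$. This proves Theorem 5.2(a) and the lower bound for Type III with $\gamma\le\gamma_c$.

*No little-$o$ improvement.* Let $\gamma>\gamma_c$, and suppose that $R_T(F)=o(T^{2/3})$ for all $F\in\overline{\mathcal P}$. By Lemma 3.1(c), $N_T=o(T^{2/3})$ for each $F\in\mathcal P$. The right-hand side of (6), divided by $T^{2/3}$, then tends to infinity. Lemma A.1 with $r(T)=T^{2/3}$ gives $F\in\overline{\mathcal P}$ with $\limsup_TR_T(F)/T^{2/3}=\infty$, a contradiction. This proves Theorem 5.2(b) and the remaining entry for Type III.

**Infinite antichains.** Let $r=o(T)$, and choose $T_k\ge k$ with $r(T_k)\le4^{-k}T_k$. Split an antichain $x_1,x_2,\dots$ into consecutive blocks of sizes $T_1,T_2,\dots$. Let $\mu$ spread mass $2^{-k}$ uniformly over block $k$.

For $z\in\mathcal X=\mathcal P=\{0,1\}^{\mathbb N}$, let $f_z$ be the indicator of the up-set generated by $\{x_i:z_i=1\}$. Then $f_z(x_i)=z_i$, the oracle has cost zero, and $z\mapsto f_z$ is continuous into $L^1(\mu)$.

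Given $z$, replace the bits of block $k$ by independent fair bits. In each round $t\le T_k$, with probability at least $2^{-k-1}$, the score lies in block $k$ and has not appeared before. Its label is then a fair bit independent of the history. Every action therefore has expected cost at least $\beta=\min\{\gamma,\delta_1/2,\delta_{-1}/2\}$. For some choice of the bits,
$$R_{T_k}\ge\beta\,2^{-k-1}T_k\ge\beta\,2^{k-1}r(T_k).$$
These modified sequences converge to $z$ as $k\to\infty$. Lemma A.1 shows that $r$ is not achievable. □

### B.6. Proof of Theorem 5.3 (Single Threshold)

Suppose that $\Phi$ is well-quasi-ordered. It has Type I or II and is therefore countable. Use the first policy of Appendix B.4 with class 0 omitted. Its union bound converges over countably many scores, and choosing $1$ is optimal wherever $g_1<0$.

The set $E_1$ is an antichain and hence finite. Every score of positive mass with $g_1<0$ lies above a member of $E_1$, because there is no infinite strictly decreasing sequence. The same argument gives $O(\log T)$.

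Conversely, suppose that $\Phi$ contains an infinite antichain or an infinite strictly decreasing sequence. Reverse the order and replace $y_t$ by $1-y_t$. The actions become $\{0,\mathrm{off}\}$ with $\delta_{-1}=1$, and Lemma 3.1(b) holds with $\theta=\gamma\in(0,1)$. The reversed order contains an infinite antichain or an infinite strictly increasing sequence.

The steps "A logarithmic cost" and "Infinite score sets" in Appendix B.5 use only such a sequence, Lemma 3.1(b), and Lemmas A.1 and A.2. They show that $\log T$ is not achievable. □
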